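\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\MMI}{\mathrm{MMI}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{On the Maximum Mutual Information of Nonlinear Networks with Narrow Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foggo and Yu computed the largest mutual information $I(X;Z)$ that a noisy linear layer with a Frobenius norm budget can hold about a Gaussian input. We prove that their formula is the maximum over \emph{all} locally Lipschitz maps with the same output width and the same budget on the mean squared Jacobian, and that only affine maps attain it. We also prove a sharp singular value bound for two weight matrices separated by arbitrary $1$-Lipschitz maps and a narrow layer. These results give the exact maximum mutual information of relu networks of any depth and any widths when one layer, or the first and last layers, have Frobenius budgets and the rest have spectral norm at most one. With Frobenius budgets on any set of layers, we show that nonlinearity is worth at most a factor $e$ in signal-to-noise ratio, whatever the depth.
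\end{abstract}

\section{Introduction}
The maximum mutual information (MMI) of an architecture is the supremum of $I(X;Z)$ over its admissible parameters, where $X$ is the input and $Z$ is a noisy copy of the last layer. Foggo and Yu \cite{FY} proposed it as a measure of complexity that takes the data into account. For a Gaussian input and one linear layer they evaluated it by water-filling, a calculation with roots in the infomax literature \cite{Linsker,Campa}. They argued that the same formula covers relu layers, and also deep networks once the narrowest width is inserted into it.

Behind these extensions is the question of whether a nonlinear map can pass more information through a narrow layer than a linear one. A linear map into $\R^d$ must discard all but $d$ directions of its input. A nonlinear map can use every direction, and it can coil a direction of large variance so that it fills several output coordinates. We prove that this freedom gains nothing under a Jacobian budget (Theorem~\ref{thm:jac}) or between two given weight matrices (Theorem~\ref{thm:two}). From this we obtain the exact MMI of several families of deep networks (Theorem~\ref{thm:exact}). For Frobenius budgets on an arbitrary set of layers we do not obtain the exact value, but we determine it up to a factor $e$ in the budget (Theorem~\ref{thm:deep}). Finally, we show that Theorem~\ref{thm:two} has no analogue for three matrices (Theorem~\ref{thm:counter}).

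Three earlier bounds come closest to ours. Efroimovich's inequality \cite{Efr} (see also \cite{ALPC}) yields the upper bound of Theorem~\ref{thm:jac} when the output is at least as wide as the input, but it does not see a narrow layer. The Gaussian Poincar\'e inequality, combined with the maximum entropy bound, sees a narrow output, but in general it is sharp only when the leading input variances are equal. The entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}, extended to other functionals in \cite{AL2}, removes any $1$-Lipschitz map that comes just before the noise. It settles a single layer with any $1$-Lipschitz activation, and it gives a rigorous proof of \cite[Lemma~2]{FY}, but it forgets the widths of the layers it removes. Our results treat a narrow layer and an arbitrary input covariance together. A geometric relative is the waist theorem for non-radial Gaussian measures \cite{AK}, which concerns neighborhoods of a single fiber rather than Shannon information.

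\section{Notation, Background, and Motivation}
Throughout, $X\sim\mc N(0;\Sigma_x)$ takes values in $\R^{N_0}$, and $\Sigma_x$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_0}>0$. The letters $\eta$ and $\xi$ denote standard Gaussian noise, independent of everything else. The representation computed by a map $f$ is $Z_f=f(X)+\sigma\eta$, with $\sigma>0$. Logarithms are natural, and Lipschitz constants are Euclidean. We write $w_i(W)$ for the $i$th largest eigenvalue of $W^TW$. Lists of eigenvalues are padded with zeros when necessary.

For $F>0$ and integers $L\ge1$ and $1\le d\le N_0$, define
\begin{equation}\label{eq:M}
M_L(F;d)=\max\Big\{\frac12\sum_{i=1}^d\log\Big(1+\frac{F\lambda_i\pi_i^L}{\sigma^2}\Big)\;:\;\pi_i\ge0,\ \sum_{i=1}^d\pi_i\le1\Big\}.
\end{equation}
The main result of \cite[Theorems 1 and 2]{FY} is that a linear layer of width $N_1$ with $\|W\|_F^2\le F$ has MMI equal to $M_1(F;\min(N_0,N_1))$. In closed form,
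\begin{equation}\label{eq:FY}
M_1(F;d)=\frac k2\log\frac{F+\sigma^2\sum_{i\le k}\lambda_i^{-1}}{\sigma^2k}+\frac12\sum_{i\le k}\log\lambda_i,
\end{equation}
where $k$ is the largest index $k\le d$ with $\sigma^2\sum_{i\le k}(\lambda_k^{-1}-\lambda_i^{-1})\le F$.

For deep networks, the proof of \cite[Theorem 6]{FY} places the budget on the product of the weight matrices. With relu activations, this does not bound the information at all. The weights $W_1=(1,-1)^T$ and $W_2=(c,c)$ have product zero, yet they compute $c|x|$, and $I(X;Z_f)\to\infty$ as $c\to\infty$. We therefore constrain either the Jacobian, which is the product of the weights when the network is linear, or the individual layers.

We use three published results. Here $\mmse(V\mid O)=\E(V-\E[V\mid O])^2$.

\emph{The I-MMSE identity} \cite{GSV}. If $V$ is real, $\E V^2<\infty$, and $\eta$ is independent of $(V,O)$, then
\begin{equation}\label{eq:immse}
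2I(V;\sqrt t\,V+\eta\mid O)=\int_0^t\mmse(V\mid O,\sqrt s\,V+\eta)\,ds .
\end{equation}
This is the usual identity applied to the conditional laws of $V$ given $O$.

\emph{The Gaussian Poincar\'e inequality} \cite[Section 4.1]{BGL}. Let $V$ be Gaussian with covariance $\diag(p_i)$, $p_i>0$, and let $\psi$ be locally Lipschitz with $\E|\nabla\psi(V)|^2<\infty$. Then $\psi(V)$ is square integrable and $\Var\psi(V)\le\sum_ip_i\E(\partial_i\psi(V))^2$, with equality only if $\psi$ is affine.

\emph{The entropic Kneser--Poulsen theorem} \cite[Theorem 1.7]{AL}. If $\E|V|^2<\infty$, $T$ is $1$-Lipschitz and $c>0$, then
\begin{equation}\label{eq:KP}
I(V;cT(V)+\eta)\le I(V;cV+\eta).
\end{equation}
The theorem is stated there for maps of $\R^n$ to itself. Padding with zero coordinates gives it between any two dimensions.

\section{The MMI Bottleneck and Side Information}
The Poincar\'e inequality accounts for a narrow layer without loss when the leading directions are equally strong. Our plan is to make them so. We weaken a strong input coordinate by revealing a noisy copy of it, and we weaken a strong output coordinate by lowering its gain. Neither operation costs a nonlinear map more information than it would cost a scalar linear channel. Revealing noisy copies of the input is the idea of stochastic localization \cite{Eldan,EM}, and the input estimate below is an integrated form of the van Trees inequality \cite{GL}.

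Let $V\sim\mc N(0;\diag(v_1,\dots,v_n))$ with $v_i>0$. Let $g:\R^n\to\R^m$ be locally Lipschitz, with $\Gamma_{ij}=\E(\partial_ig_j(V))^2<\infty$. For $0<p_i\le v_i$ and $q_j\ge0$, put
\[
U_i=\sqrt{p_i^{-1}-v_i^{-1}}\;V_i+\xi_i,\qquad Y_j=\sqrt{q_j}\,g_j(V)+\eta_j,\qquad \Phi_g(p,q)=2I(V;Y\mid U).
\]
Given $U$, the vector $V$ is Gaussian with covariance $\diag(p_i)$. When $p=v$, nothing is revealed and $\Phi_g=2I(V;Y)$.

\begin{lemma}\label{lem:moves}
The function $\Phi_g$ is nondecreasing in each $q_j$, and it has the following properties.
\begin{enumerate}
\item[(a)] Let $p'$ be obtained from $p$ by lowering one entry $p_i$ to $p_i'>0$, and let $C\ge\sum_jq_j\Gamma_{ij}$. Then
\[
\Phi_g(p,q)-\Phi_g(p',q)\le\log\frac{1+Cp_i}{1+Cp_i'} .
\]
This is strict if $p_i'<p_i$, all $q_j>0$, and $\partial_ig$ is not almost everywhere constant.
\item[(b)] Let $q'$ be obtained from $q$ by lowering one entry $q_j$ to $q_j'\ge0$, and let $C\ge\sum_ip_i\Gamma_{ij}$. Then
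\[
\Phi_g(p,q)-\Phi_g(p,q')\le\log\frac{1+Cq_j}{1+Cq_j'} .
\]
\item[(c)] $\Phi_g(p,q)\le\sum_j\log\big(1+q_j\sum_ip_i\Gamma_{ij}\big)$. This is strict if all $q_j>0$ and $g$ is not affine.
\end{enumerate}
\end{lemma}

We also need the elementary fact that moving signal power to stronger principal components saves budget.

\begin{lemma}\label{lem:transfer}
Let $\kappa_1,\dots,\kappa_{N_0}\ge0$ and $r\le N_0$. Suppose that $\nu_i\ge\kappa_i$ for $i<r$ and that $\sum_{i\le r}\nu_i=\sum_i\kappa_i$. Then $\sum_{i\le r}\nu_i/\lambda_i\le\sum_i\kappa_i/\lambda_i$.
\end{lemma}

All lemmas are proved in the appendix.

\section{Networks with a Jacobian Budget}
\subsection{Fully Connected Case}
We first assume nothing about the internal structure of the network. The constraint is on the mean squared Frobenius norm of its Jacobian $Df$, which is the penalty used in contractive autoencoders \cite{Rifai}. For $f(x)=Wx+b$ it is exactly the constraint of \cite{FY}.

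\begin{theorem}\label{thm:jac}
Let $\tilde N=\min(N_0,N_1)$. Among all locally Lipschitz maps $f:\R^{N_0}\to\R^{N_1}$ with $\E\|Df(X)\|_F^2\le F$,
\[
\max_f I(X;Z_f)=M_1(F;\tilde N),
\]
and every maximizer is affine.
\end{theorem}

\begin{proof}
Rotate the input so that $\Sigma_x=\diag(\lambda_i)$. The rectangular diagonal matrix with entries $\sqrt{F\pi_i}$, where $\pi$ is optimal in \eqref{eq:M}, attains the stated value.

For the upper bound, put $\kappa_i=\lambda_i\E|\partial_if(X)|^2/\sigma^2$. The constraint becomes
\begin{equation}\label{eq:budget}
\sum_i\kappa_i/\lambda_i\le F/\sigma^2 .
\end{equation}
We use Lemma~\ref{lem:moves} with $V=X$, $g=f$ and all $q_j=\sigma^{-2}$. Fix $\tau>0$. For each $i$ with $\kappa_i>\tau$, lower $p_i$ from $\lambda_i$ to $\lambda_i\tau/\kappa_i$, using part (a) with $C=\kappa_i/\lambda_i$. After these steps, $\sum_{i,j}p_iq_j\Gamma_{ij}=\sum_i\min(\kappa_i,\tau)$. Part (c) and the concavity of the logarithm then give
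\begin{equation}\label{eq:tau}
2I(X;Z_f)\le\sum_{i:\,\kappa_i>\tau}\log\frac{1+\kappa_i}{1+\tau}+N_1\log\Big(1+\frac1{N_1}\sum_i\min(\kappa_i,\tau)\Big).
\end{equation}
Now sort the $\kappa_i$ in nonincreasing order. This leaves \eqref{eq:tau} unchanged. It preserves \eqref{eq:budget} by the rearrangement inequality.

\emph{Case 1: at most $\tilde N$ of the $\kappa_i$ are positive.} Let $\tau\to0$ in \eqref{eq:tau}, and put $\nu_i=\kappa_i$ for $i\le\tilde N$. We obtain
\begin{equation}\label{eq:nu}
2I(X;Z_f)\le\sum_{i\le\tilde N}\log(1+\nu_i),\qquad\sum_{i\le\tilde N}\nu_i/\lambda_i\le F/\sigma^2 .
\end{equation}

\emph{Case 2: more than $\tilde N$ of them are positive.} Then $\tilde N=N_1<N_0$. The continuous function $\tau\mapsto\sum_i\min(\kappa_i/\tau,1)$ exceeds $N_1$ near zero and tends to zero at infinity. Choose $\tau$ at which it equals $N_1$. At most $N_1$ of the $\kappa_i$ exceed $\tau$. With $\nu_i=\max(\kappa_i,\tau)$ for $i\le N_1$, the right side of \eqref{eq:tau} is therefore $\sum_{i\le N_1}\log(1+\nu_i)$. Moreover,
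\[
\sum_{i\le N_1}\nu_i=N_1\tau+\sum_i(\kappa_i-\tau)_+=\sum_i\kappa_i .
\]
By Lemma~\ref{lem:transfer}, \eqref{eq:nu} holds again.

In both cases $\pi_i=\sigma^2\nu_i/(F\lambda_i)$ is feasible in \eqref{eq:M}, so $I(X;Z_f)\le M_1(F;\tilde N)$.

Suppose finally that $f$ is not affine. In Case 2, \eqref{eq:tau} is strict by part (c). In Case 1, return to the original labels and take $i$ such that $\partial_if$ is not almost everywhere constant. Then $\kappa_i>0$, so for small $\tau$ we may begin the procedure by lowering $p_i$ to $\lambda_i/2$. By part (a), this first step is strict by an amount independent of $\tau$. The inequality thus remains strict in the limit.
\end{proof}

Formula \eqref{eq:FY} is therefore a limit on every architecture with $N_1$ outputs, including those with skip connections, pooling or attention. A relu layer with $W\ne0$ is not affine, so it can approach this value but never attain it.

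When $N_1<N_0$, the earlier bounds can both be arbitrarily far from the truth. Efroimovich's inequality gives $M_1(F;N_0)$, which is too large by $\frac{N_0-N_1}2\log F+O(1)$ as $F\to\infty$. The Poincar\'e bound gives $\frac{N_1}2\log(1+\frac{\lambda_1F}{N_1\sigma^2})$, which is too large by $\frac12\sum_{i\le N_1}\log(\lambda_1/\lambda_i)+o(1)$.

\subsection{Convolutional Case}
In the setting of \cite[Theorem 3]{FY}, the input consists of $N_0/N_B$ independent, identically distributed Gaussian patches, and one map $\R^{N_B}\to\R^{N_f}$ is applied to each. Information adds over the patches. By Theorem~\ref{thm:jac}, the convolutional formula of \cite{FY} remains the maximum when the filter bank is replaced by any locally Lipschitz map with Jacobian budget $F$.

\section{Two Layer Networks with Lipschitz Nonlinearities}
We next fix two weight matrices and allow arbitrary $1$-Lipschitz processing between and after them. When this processing is linear, the bound below follows from Horn's inequality for the singular values of a product \cite{Horn}.

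\begin{theorem}\label{thm:two}
Let $f=S\circ A\circ T_2\circ T_1\circ B$, where $A$ and $B$ are matrices, the maps $S,T_1,T_2$ are $1$-Lipschitz, and $T_1$ takes values in $\R^d$. All other dimensions are arbitrary. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B\Sigma_xB^T$. Then
\begin{equation}\label{eq:horn}
I(X;Z_f)\le\frac12\sum_{i=1}^d\log\Big(1+\frac{w_i(A)\,\mu_i}{\sigma^2}\Big).
\end{equation}
For every $A$, $B$ and $d$, equality holds with $S$ the identity and suitable linear $T_1,T_2$.
\end{theorem}

\begin{proof}
For equality, let $T_2T_1$ send the leading $d$ eigenvectors of $B\Sigma_xB^T$ to those of $A^TA$, in order and as far as the dimensions allow, and let it vanish on their orthogonal complement.

For the bound, we may drop $S$ by \eqref{eq:KP}. Let $n$ and $m$ be the ranks of $B$ and $A$. We may assume that both are positive. Put $a_j=w_j(A)/\sigma^2$. Take singular value decompositions, rotate the output, and absorb the remaining isometries and projections into $T_1$ and $T_2$. Then
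\[
2I(X;Z_f)=\Phi_g(\mu,a),\qquad V\sim\mc N(0;\diag(\mu_1,\dots,\mu_n)),\qquad g=T_2\circ T_1:\R^n\to\R^m .
\]
The map $g$ also factors trivially through $\R^n$ and through $\R^m$, and the terms of \eqref{eq:horn} with $i>\min(n,m)$ vanish. So we may assume $d\le\min(n,m)$. Since $g$ is $1$-Lipschitz, all row sums and column sums of $(\Gamma_{ij})$ are at most one. The same is true for $T_1$.

For $r\le d$, define
\[
p^r_i=\min(\mu_i,\mu_r),\qquad q^r_j=\min(a_j,a_r),\qquad \theta_r=\log(1+a_r\mu_r).
\]
Note that $(p^1,q^1)=(\mu,a)$. For $r<d$, we pass from $(p^r,q^r)$ to $(p^{r+1},q^{r+1})$ in two stages. First lower $p_1,\dots,p_r$ from $\mu_r$ to $\mu_{r+1}$. Every $q_j$ is at most $a_r$, so Lemma~\ref{lem:moves}(a) applies with $C=a_r$. Then lower $q_1,\dots,q_r$ from $a_r$ to $a_{r+1}$. Every $p_i$ is now at most $\mu_{r+1}$, so Lemma~\ref{lem:moves}(b) applies with $C=\mu_{r+1}$. Hence
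\begin{align*}
\Phi_g(p^r,q^r)-\Phi_g(p^{r+1},q^{r+1})&\le r\log\frac{1+a_r\mu_r}{1+a_r\mu_{r+1}}+r\log\frac{1+a_r\mu_{r+1}}{1+a_{r+1}\mu_{r+1}}\\
&=r(\theta_r-\theta_{r+1}).
\end{align*}
At the last stage we use the narrow layer. With $\mathbf 1$ denoting a vector of ones,
\[
\Phi_g(p^d,q^d)\le\Phi_g(p^d,a_d\mathbf 1)\le\Phi_{T_1}(p^d,a_d\mathbf 1)\le d\,\theta_d .
\]
The first inequality is monotonicity in $q$. The second is \eqref{eq:KP}, applied to $T_2$ and the conditional law of $T_1(V)$ given $U$. The third is Lemma~\ref{lem:moves}(c) for the $d$ coordinates of $T_1$. Summing,
\[
\Phi_g(\mu,a)\le\sum_{r<d}r(\theta_r-\theta_{r+1})+d\,\theta_d=\sum_{r\le d}\theta_r .\qedhere
\]
\end{proof}

Alternating between the input and the output is what makes the bound exact: each side is lowered just far enough to supply the right constant for the other. When $A$ and $B$ are identities, the theorem says that the projection onto the top $d$ principal components is the most informative $1$-Lipschitz map into $\R^d$, at every noise level.

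\section{Multilayer Fully Connected Networks}
A network with widths $N_0,\dots,N_K$ computes
\[
f_0(x)=x,\qquad f_k(x)=\phi_k\big(W_kf_{k-1}(x)+b_k\big),\qquad f=f_K .
\]
The activations $\phi_k:\R^{N_k}\to\R^{N_k}$ are fixed $1$-Lipschitz maps, and they need not act coordinatewise. Fix a nonempty set $\mc L\subseteq\{1,\dots,K\}$ and budgets $F_k>0$ for $k\in\mc L$. Let $\MMI$ be the supremum of $I(X;Z_f)$ over all biases and all weights with
\[
\|W_k\|_F^2\le F_k\quad(k\in\mc L),\qquad\|W_k\|_{\mathrm{op}}\le1\quad(k\notin\mc L).
\]
In this section,
\[
L=|\mc L|,\qquad F=\prod_{k\in\mc L}F_k,\qquad\tilde N=\min(N_0,\dots,N_K).
\]

Call $\phi$ \emph{asymptotically linear} if there are points $c^{(n)}$ such that $\phi(c^{(n)}+y)-\phi(c^{(n)})\to y$ for every $y$. The identity, relu, leaky relu and softplus have this property. For such activations, the large bias argument of \cite{FY} gives a lower bound.

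\begin{lemma}\label{lem:achieve}
If all activations are asymptotically linear, then $\MMI\ge M_L(F;\tilde N)$.
\end{lemma}

The exponent $L$ reflects the known equivalence, for linear networks, between layerwise Frobenius penalties and a Schatten $2/L$ penalty \cite{DKS}. We use it in the following form. If $x_{k,i}\ge0$ and $\sum_ix_{k,i}\le F_k$ for each $k\in\mc L$, then for every $c>0$,
\begin{equation}\label{eq:amgm}
\frac12\sum_{i\le\tilde N}\log\Big(1+\frac{c\lambda_i}{\sigma^2}\prod_{k\in\mc L}x_{k,i}\Big)\le M_L(cF;\tilde N).
\end{equation}
Indeed, $\pi_i=\frac1L\sum_kx_{k,i}/F_k$ is feasible in \eqref{eq:M}, and $\prod_kx_{k,i}\le F\pi_i^L$ by the AM--GM inequality.

\subsection{Exact Cases}
\begin{theorem}\label{thm:exact}
Suppose that $L=1$, or that $\mc L=\{1,k\}$ with $k\ge2$ and $\tilde N=\min(N_0,\dots,N_k)$. Then
\[
\MMI\le M_L(F;\tilde N),
\]
with equality if the activations are asymptotically linear.
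\end{theorem}

\begin{proof}
By Lemma~\ref{lem:achieve}, only the upper bound is needed.

Let $\mc L=\{\ell\}$, and choose $j$ with $N_j=\tilde N$. Suppose first that $j\ge\ell$. Then $f_j$ is a $1$-Lipschitz function of $W_\ell f_{\ell-1}$, and $f_{\ell-1}$ is $1$-Lipschitz. Wherever $f_j$ and $f_{\ell-1}$ are both differentiable, difference quotients give $|\partial_if_j|\le|W_\ell\,\partial_if_{\ell-1}|$. Thus $\|Df_j\|_F^2\le\|W_\ell Df_{\ell-1}\|_F^2\le F$ almost everywhere. Remove the layers after $j$ by \eqref{eq:KP}, and apply Theorem~\ref{thm:jac} to $f_j$. If instead $j<\ell$, apply Theorem~\ref{thm:two} with $B$ the identity, $T_1=f_j$ and $A=W_\ell$. Then use \eqref{eq:amgm} with $x_{\ell,i}=w_i(W_\ell)$.

Now let $\mc L=\{1,k\}$. Apply Theorem~\ref{thm:two} with $B=W_1$, $A=W_k$ and $d=\min(N_1,\dots,N_{k-1})$. The terms with $i>\min(N_0,N_k)$ vanish, so only those with $i\le\tilde N$ remain. The matrix $Q=\Sigma_x^{1/2}W_1^TW_1\Sigma_x^{1/2}$ has eigenvalues $\mu_i$. By von Neumann's trace inequality for symmetric matrices,
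\[
\sum_{i\le N_0}\mu_i/\lambda_i\le\operatorname{Tr}(\Sigma_x^{-1}Q)=\|W_1\|_F^2\le F_1 .
\]
Conclude by \eqref{eq:amgm} with $x_{1,i}=\mu_i/\lambda_i$ and $x_{k,i}=w_i(W_k)$.
\end{proof}

For $L=1$ this is a valid form of the principle proposed in \cite{FY}: formula \eqref{eq:FY} holds with the narrowest width, wherever the narrow layer and the budgeted layer are located. For $\mc L=\{1,K\}$ the condition on the widths is automatic. In particular, a two layer relu network with a Frobenius budget on each layer has MMI exactly $M_2(F_1F_2;\tilde N)$.

\subsection{General Case}
To handle any number of budgets, we remove the layers one at a time. The next lemma bounds the cost of a removal. We write $\mc J(V)=2I(V;V+\eta)$ and $\log_+=\max(\log,0)$.

\begin{lemma}\label{lem:stretch}
If $\E|V|^2<\infty$, $W$ is a matrix and $\delta>0$, then
\[
\mc J(WV)\le\mc J(\sqrt\delta\,V)+\sum_i\log_+\frac{w_i(W)}\delta .
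\]
\end{lemma}

\begin{theorem}\label{thm:deep}
For every depth, all widths, every $\mc L$ and all $1$-Lipschitz activations, $\MMI\le M_L(eF;\tilde N)$. If the activations are asymptotically linear, then
\[
M_L(F;\tilde N)\le\MMI\le M_L(eF;\tilde N).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:achieve} and Theorem~\ref{thm:exact}, it suffices to prove the upper bound for $L\ge2$. Fix admissible parameters, and let $\ell=\min\mc L<K$. Put $\kappa_i=\lambda_iw_i(W_\ell)/\sigma^2$ for $i\le\min(N_0,\dots,N_\ell)$, and $\kappa_i=0$ for larger $i$. Also put
\[
G_i=\prod_{k>\ell}w_i(W_k),\qquad H_r=\sum_{i>r}\kappa_i .
\]
If $G_1H_0=0$, some weight matrix is zero and $I(X;Z_f)=0$. Assume otherwise.

Take any $\delta_{\ell+1},\dots,\delta_K>0$, and let $t$ be their product. For $k=K,\dots,\ell+1$ in turn, remove $\phi_k$ and $b_k$ by \eqref{eq:KP}, and replace $W_k$ by $\sqrt{\delta_k}$ using Lemma~\ref{lem:stretch}. What remains is $\mc J(\sqrt t\,f_\ell(X)/\sigma)$. Bound it by Theorem~\ref{thm:two} at noise level $\sigma/\sqrt t$, with $B$ the identity, $A=W_\ell$ and $d=\min(N_0,\dots,N_{\ell-1})$. The result is
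\begin{equation}\label{eq:peel}
2I(X;Z_f)\le\sum_{k>\ell}\sum_i\log_+\frac{w_i(W_k)}{\delta_k}+\sum_i\log(1+t\kappa_i).
\end{equation}

We now choose the $\delta_k$. Let $r\ge1$ be the least integer with $G_{r+1}H_r\le r$. Then $G_rH_{r-1}>r-1$, also when $r=1$. In particular $G_r>0$ and $H_{r-1}>0$, which together force $r\le\tilde N$. With the convention $r/0=\infty$, set
\[
t=\min(G_r,\,r/H_r)\in[G_{r+1},G_r],\qquad y=tH_r/r\in[0,1],\qquad z=tH_{r-1}=t\kappa_r+ry .
\]
Either $y=1$ or $t=G_r$, and in both cases $z\ge r-1$. By continuity, there are $\delta_k\in[w_{r+1}(W_k),w_r(W_k)]$ whose product is $t>0$. Insert them in \eqref{eq:peel}, and use $\sum_{i>r}\log(1+t\kappa_i)\le tH_r=ry$. This gives
\begin{equation}\label{eq:deep}
2I(X;Z_f)\le\sum_{i\le r}\log\big(e^yG_i(\kappa_i+1/t)\big).
\end{equation}

Define
\[
\nu_i=\kappa_i+e^{y-1}/t\quad(i<r),\qquad\nu_r=H_{r-1}-(r-1)e^{y-1}/t .
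\]
Since $z\ge r-1$, we have $\nu_r\ge0$. The $\nu_i$ sum to $H_0$, so Lemma~\ref{lem:transfer} gives $\sum_{i\le r}\sigma^2\nu_i/\lambda_i\le F_\ell$. We claim that
\begin{equation}\label{eq:claim}
e^yG_i(\kappa_i+1/t)\le1+eG_i\nu_i\qquad(i\le r).
\end{equation}
This is immediate for $i<r$. It is also immediate for $i=r$ and $y=1$, because then $\nu_r=\kappa_r+1/t$. In the remaining case $i=r$ and $t=G_r$, and \eqref{eq:claim} rearranges to $e^y(z+r(1-y))\le1+ez$. On $[0,1]$ we have $e^y(2-y)\le e$ and $e^y(1-y)\le1$. Therefore
\begin{align*}
e^y\big(z+r(1-y)\big)&=e^y(z-r+1)+(r-1)e^y(2-y)+e^y(1-y)\\
&\le e(z-r+1)+e(r-1)+1=1+ez,
\end{align*}
which proves the claim.

Finally, $G_i\le\prod_{k\in\mc L\setminus\{\ell\}}w_i(W_k)$. Combine \eqref{eq:deep} and \eqref{eq:claim}, and apply \eqref{eq:amgm} with $c=e$. Take $x_{\ell,i}=\sigma^2\nu_i/\lambda_i$ for $i\le r$, $x_{\ell,i}=0$ for $i>r$, and $x_{k,i}=w_i(W_k)$ for the other $k\in\mc L$.
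\end{proof}

The factor $e$ is paid once and does not compound with depth. With budgets on all $K$ layers, a linear network matches any nonlinear one after each budget is multiplied by $e^{1/K}$. Also, the inequality $\log(1+x)\le Lx^{1/L}$ gives
\[
\MMI\le\frac L2\Big(\frac{eF\lambda_1}{\sigma^2}\Big)^{1/L}
\]
for all widths. Several Frobenius budgets in series thus form a bottleneck of their own, even when no layer is narrow.

\subsection{A Case Where Nonlinearity Helps}
One could remove the factor $e$ if \eqref{eq:horn} extended to three or more matrices, with their singular values multiplied term by term. This extension is false. It already fails when the narrow layer is placed after $A$, which amounts to adding a third matrix that is a projection.

\begin{theorem}\label{thm:counter}
Let $\sigma=1/2$. For every $\Delta>0$, there are a dimension $n$, a matrix $A=\diag(m,1,\dots,1)$ with $m\ge1$, and $1$-Lipschitz maps $T:\R^n\to\R^{n+1}$ and $S:\R^{n+1}\to\R^2$ such that, for standard Gaussian $X$ and $f=S\circ A\circ T$,
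\[
I(X;Z_f)\ge\frac12\log\Big(1+\frac{m^2}{\sigma^2}\Big)+\frac12\log\Big(1+\frac1{\sigma^2}\Big)+\Delta .
\]
If $S$ and $T$ are linear and $1$-Lipschitz, then $I(X;Z_f)$ is at most the sum of the first two terms.
\end{theorem}

\begin{proof}
In the linear case, the two singular values of $SAT$ are at most $m$ and $1$. This proves the last statement. In the nonlinear construction, the amplified coordinate will name the row that contains the largest entry of a Gaussian array. Once the row is known, the column can be read off by a $1$-Lipschitz function.

Let $N$ be large, and put $R=\lfloor\frac12\sqrt{\log N}\rfloor$, $m=3RN^4$ and $n=NR+2$. Write $x=(x_0,x_1,x')$, where $x'$ is an $N\times R$ array. Let $\Psi$ be the standard normal distribution function. Let $\Omega$ be the set of arrays whose largest entry is at least $2R$, exceeds every other entry by at least $N^{-3}$, and lies in a row whose other entries are at most $R$. For large $N$,
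\[
\mathbb P(X'\notin\Omega)\le\Psi(2R)^{NR}+(NR)^2N^{-3}+R\,\Psi(-R)\le N^{-1/9}.
\]
The third term uses the fact that, given the position and value of the maximum, the other entries are Gaussians conditioned to lie below it. The three terms are at most $\exp(-N^{1/2-o(1)})$, $N^{-1+o(1)}$ and $N^{-1/8+o(1)}$.

On $\Omega$, let $a\in\{1,\dots,N\}$ and $\omega\in\{1,\dots,R\}$ be the row and column of the maximum. Arrays in $\Omega$ with different $a$ are at least $N^{-3}$ apart. By McShane's extension theorem, $a$ extends to an $N^4$-Lipschitz real function $\tilde a$ on all arrays. Define
\[
\chi(s)=\int_0^s\mathbf 1\{\lfloor v\rfloor\text{ is odd}\}\,dv,\qquad u(x)=R\big(2N\chi(N^3x_0)+2\tilde a(x')+\Psi(x_1)\big).
\]
The Lipschitz constant of $u$ is at most $R\sqrt{8N^8+1}\le m$. Partition $\R^n$ into
\[
E_1=\{\lfloor N^3x_0\rfloor\text{ is even},\ x'\in\Omega\},\qquad E_2=\{\lfloor N^3x_0\rfloor\text{ is odd}\},
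\]
and the remainder $E_3$. By symmetry, $\mathbb P(E_2)=\frac12$ and $\mathbb P(E_1)\ge\frac12-N^{-1/9}$.

On $E_1$, the number $j=\chi(N^3x_0)$ is an integer, and $u$ lies in the interval $2R(Nj+a)+(0,R)$. If two points of $E_1$ have different $a$, their values of $u$ differ by at least $R$. If they have the same $a$ and different $\omega$, their arrays are at least $R$ apart. So $\omega$ is a $1$-Lipschitz function of $(u(x),x)$ on $E_1$. Extend it to a $1$-Lipschitz function $\tilde\omega$ on $\R^{n+1}$. The maps
\[
T(x)=\frac{(u(x)/m,\;x)}{\sqrt2},\qquad S(v)=\Big(\frac{v_1}{\sqrt2},\;\frac{\tilde\omega(\sqrt2\,v)}2\Big)
\]
are $1$-Lipschitz, and $2Z_f=\big(u(X),\tilde\omega(u(X),X)\big)+\eta$.

We bound the conditional density of $2Z_f$ on each part, writing $C$ for absolute constants. On $E_1$, each value of $(j,a,\omega)$ has probability at most $N^{-3}/(NR)$. Given this value, $u$ is uniform on an interval of length $R$, and these intervals are disjoint for distinct $(j,a)$. For each $\omega$, the subprobability density of $u$ is therefore at most $3/(mR)$. After adding the noise and summing over the integers $\omega$, we find that the density of $2Z_f$ given $E_1$ is at most $C/(mR)$. On $E_2$, with $x_1$ and $x'$ fixed, $u$ is an injective function of $x_0$ with slope $2m/3$. So the density given $E_2$ is at most $C/m$. The density given $E_3$ is at most one, because of the noise.

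Conditioning does not increase the differential entropy $h$, and a density bounded by $D$ has entropy at least $-\log D$. Since $N^{-1/9}\log(mR)\to0$,
\[
I(X;Z_f)=h(2Z_f)-h(\eta)\ge\mathbb P(E_1)\log\frac{mR}C+\frac12\log\frac mC-h(\eta)\ge\log m+\frac12\log R-O(1).
\]
The linear value is $\log m+O(1)$, and $R\to\infty$ with $N$.
\end{proof}

The position of the narrow layer in Theorem~\ref{thm:two} is therefore essential. The example uses general Lipschitz maps and prescribed singular values, so it does not decide whether nonlinearity can help under Frobenius budgets.

\section{Conclusion}
For Gaussian data, the water-filling formula of \cite{FY} is the exact maximum over all nonlinear maps with a given output width and Jacobian budget. Linear maps are also optimal between any two weight matrices, and this yields exact MMI values at every depth. With three prescribed matrices they need not be optimal, but under layerwise Frobenius budgets the possible gain is at most a factor $e$ in signal-to-noise ratio.

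We leave open whether that factor can be replaced by one outside the cases of Theorem~\ref{thm:exact}, in particular for three or more Frobenius budgets. Non-Gaussian inputs and noise in the inner layers are also outside the scope of these results.

\begin{thebibliography}{99}
\bibitem{FY} B. Foggo and N. Yu, ``On the maximum mutual information capacity of neural architectures,'' arXiv:2006.06037, 2020.
\bibitem{Linsker} R. Linsker, ``Self-organization in a perceptual network,'' \emph{Computer}, vol. 21, 1988.
\bibitem{Campa} A. Campa, P. Del Giudice, N. Parga, and J.-P. Nadal, ``Maximization of mutual information in a linear noisy network: a detailed study,'' \emph{Network}, vol. 6, 1995.
\bibitem{Efr} S. Y. Efroimovich, ``Information contained in a sequence of observations,'' \emph{Problems of Information Transmission}, vol. 15, no. 3, 1979.
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors,'' arXiv:1902.08582, 2019.
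\bibitem{AL} G. Aishwarya and D. Li, ``The Kneser--Poulsen phenomena for entropy,'' arXiv:2409.03664, 2024.
\bibitem{AL2} G. Aishwarya and D. Li, ``Gaussian convolution, internal energies, and the Kneser--Poulsen conjecture,'' arXiv:2609.07041, 2026.
\bibitem{AK} A. Akopyan and R. Karasev, ``Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures,'' arXiv:1808.07350, 2018.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
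\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{Rifai} S. Rifai, P. Vincent, X. Muller, X. Glorot, and Y. Bengio, ``Contractive auto-encoders: explicit invariance during feature extraction,'' in \emph{ICML}, 2011.
\bibitem{Horn} A. Horn, ``On the singular values of a product of completely continuous operators,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 36, 1950.
\bibitem{DKS} Z. Dai, M. Karzand, and N. Srebro, ``Representation costs of linear neural networks: analysis and design,'' in \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
Write $s_i=p_i^{-1}-v_i^{-1}$. By the chain rule,
\begin{equation}\label{eq:chain}
\Phi_g(p,q)=2I(V;U,Y)-\sum_i\log(v_i/p_i).
\end{equation}
Apply \eqref{eq:immse} to one coordinate of $(U,Y)$, taking $O$ to be all the others. It shows that $2I(V;U,Y)$ is an integral of $\mmse(V_i\mid U,Y)$ as a function of $s_i$, and an integral of $\mmse(g_j(V)\mid U,Y)$ as a function of $q_j$. Monotonicity in $q_j$ follows.

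(a) Let $\rho(x,u,y)$ be the joint density of $(V,U,Y)$. Its score in the variable $x_i$ is
\[
\Lambda=(\partial_{x_i}\log\rho)(V,U,Y)=-V_i/v_i+\sqrt{s_i}\,\xi_i+\sum_j\sqrt{q_j}\,\partial_ig_j(V)\,\eta_j .
\]
Put $C_0=\sum_jq_j\Gamma_{ij}$. By independence, $\E\Lambda^2=v_i^{-1}+s_i+C_0$ and $\E[V_i\Lambda]=-1$. The density $\rho$ is locally Lipschitz, and both $\rho$ and $\partial_{x_i}\rho$ are integrable. Hence $\int\partial_{x_i}\rho\,dx_i=0$ for almost all values of the other variables, and so $\E[\Lambda\mid U,Y]=0$. It follows that $\E\big[(V_i-\E[V_i\mid U,Y])\Lambda\big]=-1$. The Cauchy--Schwarz inequality now gives the van Trees bound
\begin{equation}\label{eq:vt}
\mmse(V_i\mid U,Y)\ge\frac1{v_i^{-1}+s_i+C_0}.
\end{equation}
Integrating in $s_i$ and using \eqref{eq:chain},
\[
\Phi_g(p',q)-\Phi_g(p,q)\ge\log\frac{1/p_i'+C_0}{1/p_i+C_0}-\log\frac{p_i}{p_i'}=-\log\frac{1+C_0p_i}{1+C_0p_i'} .
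\]
The last ratio is nondecreasing in $C_0$, so $C_0$ may be replaced by $C$.

Suppose that all $q_j>0$ and that equality holds in \eqref{eq:vt} for some $s_i$. Then $\partial_{x_i}\log\rho=c\,(x_i-\psi(u,y))$ almost everywhere, for a constant $c$ and a function $\psi$. Subtract this identity at two points $x,x'$, with the same $(u,y)$. For almost every pair $x,x'$, the linear function $y\mapsto\sum_j\sqrt{q_j}\,(\partial_ig_j(x)-\partial_ig_j(x'))\,y_j$ is then constant. Thus $\partial_ig$ is almost everywhere constant. If it is not, \eqref{eq:vt} is strict for every $s_i$, and so is its integral.

(b) Let $\beta=\E\Var(g_j(V)\mid U)$. The Poincar\'e inequality for the law of $V$ given $U$ yields $\beta\le\sum_ip_i\Gamma_{ij}\le C$. The first inequality is strict unless $g_j$ is affine. Write $\bar g=\E[g_j(V)\mid U]$. The estimator
\[
\bar g+\frac{\sqrt{q_j}\,\beta}{1+q_j\beta}\big(Y_j-\sqrt{q_j}\,\bar g\big)
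\]
of $g_j(V)$ has mean squared error $\beta/(1+q_j\beta)$. Hence $\mmse(g_j(V)\mid U,Y)\le C/(1+q_jC)$, strictly if $g_j$ is not affine. Integrating in $q_j$ proves (b).

(c) Lower each $q_j$ to zero using (b) with $C=\sum_ip_i\Gamma_{ij}$, and note that $\Phi_g(p,0)=0$. The step for $q_j$ is strict if $q_j>0$ and $g_j$ is not affine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Set $\nu_i=0$ for $i>r$. Then $(\nu_i-\kappa_i)(\lambda_i^{-1}-\lambda_r^{-1})\le0$ for every $i$. Sum over $i$ and use $\sum_i(\nu_i-\kappa_i)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:achieve}]
Rotate the input so that $\Sigma_x=\diag(\lambda_i)$, and let $\pi$ attain $M_L(F;\tilde N)$. Take each $W_k$ to be rectangular diagonal. Its first $\tilde N$ diagonal entries are $\sqrt{F_k\pi_i}$ if $k\in\mc L$ and one otherwise, and its remaining entries are zero. These weights are admissible, and the linear map $W_K\cdots W_1$ has information $M_L(F;\tilde N)$.

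Let $c_k^{(n)}$ be the points associated with $\phi_k$, and put $\psi_k^{(n)}(y)=\phi_k(c_k^{(n)}+y)-\phi_k(c_k^{(n)})$. Choose
\[
b_1=c_1^{(n)},\qquad b_k=c_k^{(n)}-W_k\phi_{k-1}(c_{k-1}^{(n)})\quad(k\ge2).
\]
Up to an additive constant, the network computes $\psi_K^{(n)}\circ W_K\circ\dots\circ\psi_1^{(n)}\circ W_1$. Each $\psi_k^{(n)}$ is $1$-Lipschitz and tends pointwise to the identity, so this map tends pointwise to $W_K\cdots W_1$. Additive constants do not affect mutual information, and mutual information is lower semicontinuous under weak convergence of joint laws. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stretch}]
Rotate $V$ and the output, and add or discard output coordinates that contain only noise. We may then assume that $W=\diag(\sqrt{w_i})$ is square, with $w_i=w_i(W)$. Let $Y_i=\sqrt{q_i}\,V_i+\eta_i$. By \eqref{eq:immse}, $2I(V;Y)$ is an integral of $\mmse(V_i\mid Y)$ as a function of $q_i$. The estimator $Y_i/\sqrt{q_i}$ shows that this integrand lies in $[0,1/q_i]$. Now move each $q_i$ from $\delta$ to $w_i$. If $w_i\le\delta$, then $2I(V;Y)$ does not increase. If $w_i>\delta$, it increases by at most $\log(w_i/\delta)$.
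\end{proof}

\end{document}
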